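\documentclass{article}

\usepackage{hyperref}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Short Proofs of Some Geometrical and Topological Properties of DNNs' Decision Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The shape of a decision boundary carries information about the classifier that produced it. Liu and Shen express the Euler characteristic of a compact decision boundary of a deep neural network (DNN) as an integral of curvature, by invoking the Gauss-Bonnet-Chern theorem. In this paper, we prove their formula directly. We expand one bump form by the K\"unneth formula and integrate the expansion in two ways. One Jacobian then turns the result into the curvature integral. The proof uses no Morse theory, Poincar\'e-Hopf theorem, Sard's theorem, mapping degree, Poincar\'e duality or Thom isomorphism. We also obtain all of their conditions for flat or developable boundaries from a single argument that is valid for any activation function.
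\end{abstract}

\section{Introduction}

A binary classifier is largely described by its decision boundary, so the geometry and topology of this set are natural objects in the theory of deep learning. Liu and Shen \cite{LS} ask how its topology can be computed from a given network, and which weights make it flat. Their answer to the first question \cite[Theorem 5.2]{LS}, which we regard as their main theorem, is
\begin{equation}\label{main}
\chi(M)=\int_M e(M)
\end{equation}
for a compact orientable decision boundary $M$ of even dimension. Here $\chi(M)$ is the alternating sum of the Betti numbers and $e(M)$ is a polynomial in the curvature. Their answer to the second question is a list of sufficient conditions \cite[Theorems 4.1--4.3]{LS}.

In \cite{LS}, formula \eqref{main} is quoted from the Gauss-Bonnet-Chern theorem. Its difficulty lies in connecting a local quantity with Betti numbers. The shortest proofs known to us first convert the curvature integral into a signed count of points in general position, and then apply an index theorem to identify that count with $\chi(M)$. We show that the count can be left out, together with the theory needed on both sides of it.

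This paper makes two contributions.
\begin{itemize}
\item We prove \eqref{main} in every even dimension from basic properties of differential forms. The connection with Betti numbers is Lemma \ref{key}, which is proved in full in half a page.
\item We derive the three flatness theorems of \cite{LS} together, without differentiating the network.
\end{itemize}

Section \ref{related} discusses earlier proofs. Section \ref{prelim} fixes notation and states the facts we quote. Sections \ref{curv}, \ref{flat} and \ref{topo} state the results on curvature, flatness and topology. All proofs are in section \ref{proofs}. The proof of \eqref{main} in the setting of \cite{LS} consists of subsections \ref{pfcurv}, \ref{pfkey} and \ref{pfmain}.

\subsection{Related work}\label{related}

\cite{Guss,Ram} study the topology of classification problems by persistent homology, and \cite{Paiton} measures the curvature of decision boundaries of trained networks. As a statement of geometry, \eqref{main} is classical. It is due to Hopf \cite{Hopf} for hypersurfaces, to Allendoerfer and Fenchel \cite{All,Fen} for submanifolds, and to Allendoerfer-Weil and Chern \cite{AW,Chern} in general.

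\cite{GP} proves the hypersurface case from the degree of the Gauss map and the Poincar\'e-Hopf theorem, and \cite{AG} uses the same tools in higher codimension. \cite{Sak} gives a short Morse-theoretic proof for compact level sets, which is the situation of a decision boundary. \cite{Cib} goes in the opposite direction and deduces Hopf's theorem from Gauss-Bonnet-Chern. Recently, \cite{Grin} shows by elementary calculus that total curvature is invariant under deformation, but does not determine its value. Another route identifies $\chi(M)$ with the self-intersection of the diagonal \cite[\S 11]{BT} and represents the diagonal by a Thom form \cite{MQ}. \cite{Li} surveys several proofs, including the one by the heat equation. Table \ref{tab} compares the tools needed by the shorter routes.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.1cm}p{5.2cm}p{3.5cm}}
\toprule
Route & To reach the Betti numbers & To reach the curvature\\
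\midrule
Gauss map & Poincar\'e-Hopf: invariance of the index sum, and a special field from a triangulation or Morse function & Sard's theorem, degree formula\\[3pt]
Morse theory & Morse lemma, gradient flows, cell attachment, exact sequences & Sard's theorem, degree or area formula\\[3pt]
Diagonal class & Tubular neighborhood, homotopy invariance, K\"unneth, Poincar\'e duality, Thom isomorphism & Thom form built from the connection, or Chern-Weil theory\\[3pt]
This paper & Tubular neighborhood, homotopy invariance, K\"unneth & One Jacobian\\
\bottomrule
\end{tabular}
\caption{Tools used to prove \eqref{main} for a hypersurface. The first, second and last routes also use the pointwise identity of Lemma \ref{gauss}.}\label{tab}
\end{table}

Several ideas below are borrowed. The statement of Lemma \ref{key} is the Lefschetz-Hopf theorem for an identity map, in Dold's setting of neighborhood retracts \cite{Dold}, with the index written as an integral in the manner of Heinz \cite{Heinz}. Reading a trace from a K\"unneth expansion goes back to Lefschetz, and \cite{Dold} and \cite[\S 11]{BT} are the arguments closest to ours. Lemma \ref{gauss} is the classical Gauss equation. The Gaussian average in subsection \ref{degenerate} appears in \cite{AT,NS}. We assume none of these results. What we add is the short path through them: a translated bump form replaces both duality and the Thom class, and its integral is evaluated directly as total curvature. We are not aware of an earlier proof of \eqref{main} along this path.

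\section{Preliminaries}\label{prelim}

\subsection{Feed-forward networks}

A network with $L$ hidden layers and input $x\in\R^d$ computes
\begin{equation}\label{net}
f(x)=\mathbf a^T y^L(x)+c,\qquad y^l(x)=\sigma\big(\W^l y^{l-1}(x)+\mathbf b^l\big),\qquad y^0(x)=x,
\end{equation}
where $\sigma:\R\to\R$ acts on each coordinate. We write $\mathbf w_l^T$ for the $l$th row of $\W^1$. The decision boundary is $M=\{x: f(x)=0\}$.

Whenever curvature is discussed we assume, with \cite{LS}, that $\sigma$ is twice differentiable and that $M$ is a smooth submanifold without boundary. It need not be connected. In \cite{LS}, $M$ is a hypersurface, that is, $\dim M=d-1$. Subsection \ref{degenerate} covers zero sets of lower dimension and boundaries of finite smoothness.

\subsection{Differential geometry and topology}

\subsubsection{Curvature}

Let $M$ be oriented of dimension $2n$, with volume form $\dd A$. For a positively oriented parameterization $\mathbf r(u_1,\dots,u_{2n})$, let $g_{ij}=\mathbf r_i\cdot\mathbf r_j$, let $(g^{ij})$ be the inverse matrix, and put
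\begin{align*}
\Gamma^m_{ik}&=\tfrac12\textstyle\sum_j g^{mj}(\partial_kg_{ij}+\partial_ig_{kj}-\partial_jg_{ik}),\\
R^a_{bik}&=\partial_i\Gamma^a_{kb}-\partial_k\Gamma^a_{ib}+\textstyle\sum_c(\Gamma^a_{ic}\Gamma^c_{kb}-\Gamma^a_{kc}\Gamma^c_{ib}),\\
\Omega^{ab}&=\tfrac12\textstyle\sum_{c,i,k}g^{bc}R^a_{cik}\,\dd u_i\wedge\dd u_k .
\end{align*}
The Euler form used in \cite{LS} is
\begin{equation}\label{euler}
e(M)=\frac{\sqrt{\det g}}{2^n(2\pi)^n n!}\sum_{\tau}\sgn(\tau)\,\Omega^{\tau_1\tau_2}\wedge\dots\wedge\Omega^{\tau_{2n-1}\tau_{2n}},
\end{equation}
where $\tau$ runs over the permutations of $\{1,\dots,2n\}$. It does not depend on the positively oriented parameterization.

If $M$ is a hypersurface with unit normal $N$, the principal curvatures $k_i$ are the eigenvalues of $-\dd N$ on the tangent space. Their product is the Gaussian curvature $K$. We write $s_m$ for the volume of the unit sphere in $\R^{m+1}$, so that $s_{2n}=2(4\pi)^n n!/(2n)!$.

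\subsubsection{Differential forms}

The Betti number $b_q$ is the dimension of the de Rham space $H^q(M)$ of closed $q$-forms modulo exact ones. It is finite for compact $M$, and $\chi(M)=\sum_q(-1)^qb_q$.

Square brackets denote substitution into a form, that is, pullback. For example, $\mu[z-x]$ is the pullback of $\mu$ by $(x,z)\mapsto z-x$.

Let $U\subset\R^d$ be open and let $\omega$ be a compactly supported form in $(x,z)\in M\times U$. Keep the terms of $\omega$ that contain all of $\dd z_1\wedge\dots\wedge\dd z_d$, write this factor last, and integrate their coefficients over $z$. The result is a form $\int_U\omega$ on $M$. We have $\int_U\dd\omega=\dd\int_U\omega$, because $x$-derivatives pass under the integral and $z$-derivatives integrate to zero. The substitution $z=x+v$ does not change the result: it only translates the coefficients of the terms that are kept.

Besides calculus, we quote three textbook facts. Here $M\subset\R^d$ is a compact smooth submanifold.
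\begin{itemize}
\item[(T)] \emph{Tubular neighborhood} \cite[Ch.~2]{GP}. Let $B$ be the open ball about $0$ of small radius $\epsilon$. The map $(x,\nu)\mapsto x+\nu$ is a diffeomorphism from the normal vectors to $M$ of length less than $\epsilon$ onto $U=M+B$. Hence $p(x+\nu)=x$ defines a smooth map $p:U\to M$ that fixes $M$.
\item[(H)] \emph{Homotopy invariance} \cite[\S 4]{BT}. The pullbacks of a closed form by two smoothly homotopic maps differ by an exact form.
\item[(K)] \emph{K\"unneth formula} \cite[\S 5]{BT}, \cite[Ch.~V]{GHV}. Every closed compactly supported form on $M\times U$ is a finite sum $\sum_i\alpha_i[x]\wedge\beta_i[z]+\dd\xi$, where $\alpha_i$ and $\beta_i$ are closed, and $\beta_i$ and $\xi$ have compact support.
\end{itemize}
Fact (K) follows from the Poincar\'e lemma by a Mayer-Vietoris induction. None of the three facts involves curvature, indices or the Euler characteristic.

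\section{Curvature of the decision boundary}\label{curv}

For a hypersurface, all terms of \eqref{euler} coincide.

\begin{lemma}\label{gauss}
On an oriented hypersurface $M\subset\R^{2n+1}$, we have $e(M)=\dfrac{2}{s_{2n}}K\,\dd A$.
\end{lemma}

The curvature $K$ is easy to read from the network. Where $\nabla f\ne0$, take $N=\nabla f/|\nabla f|$. For tangent vectors $v,w$ we have $w\cdot\dd N(v)=w^T(\nabla^2f)v/|\nabla f|$. So if the columns of a matrix $E$ form a basis of the tangent space, then
\begin{equation}\label{K}
K=\frac{\det\big(E^T(\nabla^2f)E\big)}{|\nabla f|^{2n}\det(E^TE)} .
\end{equation}
In 3D input space with $f_z\neq0$, take the columns $(f_z,0,-f_x)^T$ and $(0,f_z,-f_y)^T$. Then $\det(E^TE)=f_z^2|\nabla f|^2$, and \eqref{K} is the expression in \cite[Lemma 3.2]{LS}.

\section{Conditions on the weights for flat or developable decision boundaries}\label{flat}

Call neuron $l$ of the first layer \emph{live} if at least one product $a_i\W^L_{ij}\W^{L-1}_{jk}\cdots\W^2_{ml}$ is nonzero. For $L=1$ this means $a_l\neq0$. The idea of discarding the other neurons is from \cite{LS}.

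\begin{thm}\label{flatthm}
Let $\sigma$ be any function. If $v$ is orthogonal to $\mathbf w_l$ for every live $l$, then $f(x+v)=f(x)$ for all $x$. Consequently:

a) If there is such a $v\ne0$, the decision boundary is a union of lines parallel to $v$. If it is a smooth hypersurface, then $K=0$.

b) If all live rows are multiples of one vector $\mathbf w\neq0$, the decision boundary is a union of hyperplanes with normal $\mathbf w$.
\end{thm}

This contains the three flatness theorems of \cite{LS}.
\begin{itemize}
\item Their Theorem 4.1 has $d=2$ and $L=1$. Its conditions say that the live rows vanish in a fixed column, or that all their $2\times2$ minors vanish. Either way b) applies.
\item Their Theorem 4.2 has $d=3$ and $L=1$. Its conditions say that the live rows vanish in a fixed column, or that their parts $(\W_{l2},\W_{l3})$ lie on one line through $0$. Then a) applies with $v$ a coordinate vector, or $v=(0,v_2,v_3)^T$.
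\item Their Theorem 4.3 has arbitrary $d$ and $L$. It assumes that one neuron is not live, and that the remaining rows are dependent or vanish in column $q$. These are b), and a) with $v$ the $q$th coordinate vector.
\end{itemize}

\textbf{Remark.} We read the hypotheses as the proofs in \cite{LS} use them: dependent rows are pairwise proportional, and the vanishing column is the same for all neurons. The looser readings are false. For $\sigma(t)=\log(1+e^t)$, the function $\sigma(x_1)+\sigma(-x_1)+\sigma(x_2)+\sigma(-x_2)-4$ is strictly convex and changes sign, so its zero set is nonempty and contains no segment. Yet its four rows are linearly dependent, and each has a zero entry.

\section{Topological properties of decision boundaries}\label{topo}

\subsection{3D input space}

\begin{thm}[{\cite[Theorem 5.1]{LS}}]\label{thm3}
A compact orientable decision surface $S\subset\R^3$ satisfies $\chi(S)=\frac1{2\pi}\int_SK\,\dd A$.
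\end{thm}

\subsection{Higher-dimensional input space}

\begin{thm}[{\cite[Theorem 5.2]{LS}}]\label{thmmain}
A compact orientable decision boundary $M$ of dimension $2n$ satisfies $\chi(M)=\int_Me(M)$.
\end{thm}

Both theorems come from the following lemma, in which curvature does not appear.

\begin{lemma}\label{key}
Let $M\subset\R^d$ be a compact smooth submanifold, and take $B$, $U$ and $p$ from (T). Let $\mu$ be a smooth $d$-form on $\R^d$ with compact support in $B$ and $\int\mu=1$. Then
\[
\chi(M)=\int_U\mu[z-p(z)].
\]
\end{lemma}

\section{Proofs}\label{proofs}

\subsection{Proof of Lemma \ref{gauss}}\label{pfcurv}

Near a given point, write $M$ as a graph $\mathbf r(u)=(u,h(u))$ over its tangent space. Here $u$ are positively oriented orthonormal coordinates, and $h$ and its first derivatives $h_i$ vanish at $0$. Then
\[
g_{ij}=\delta_{ij}+h_i\cdot h_j,\qquad \Gamma^m_{ik}=\sum_jg^{mj}\,h_j\cdot h_{ik}.
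\]
At $u=0$ this gives $g=I$, $\Gamma=0$ and $\partial_i\Gamma^a_{kb}=h_{ai}\cdot h_{bk}$. Therefore
\begin{equation}\label{omega}
\Omega^{ab}=\sum_{i,k}(h_{ai}\cdot h_{bk})\,\dd u_i\wedge\dd u_k .
\end{equation}
So far the codimension is arbitrary. For a hypersurface $h$ is scalar, and we choose the axes so that $(h_{ai})=\operatorname{diag}(k_1,\dots,k_{2n})$ at $0$. Then $\Omega^{ab}=k_ak_b\,\dd u_a\wedge\dd u_b$, so each of the $(2n)!$ summands in \eqref{euler} equals $K\,\dd A$. Finally, $(2n)!/((4\pi)^nn!)=2/s_{2n}$. \qed

\subsection{Proof of Theorem \ref{flatthm}}

Suppose $f(x+v)\neq f(x)$, and follow the change backwards through \eqref{net}. Some $y^L_i$ with $a_i\ne0$ has changed. Hence some $y^{L-1}_j$ with $\W^L_{ij}\ne0$ has changed, and so on. We arrive at a live neuron $l$ for which $y^1_l$ has changed, so $\mathbf w_l\cdot v\neq0$. This proves the first claim.

For a), apply it to all multiples of $v$. Then $M$ is invariant under translation along $v$, so $v$ is tangent, $\dd N(v)=0$ and $K=0$. For b), apply it to all $v\perp\mathbf w$. \qed

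\subsection{Proof of Lemma \ref{key}}\label{pfkey}

Choose closed forms $\alpha_i$ on $M$, of degrees $q_i$, whose classes are a basis of $\bigoplus_qH^q(M)$. Thus $\chi(M)=\sum_i(-1)^{q_i}$. The form $\mu[z-x]$ on $M\times U$ is closed, and it is supported in the compact set $\{(x,x+v):x\in M,\ v\in\operatorname{supp}\mu\}$. Apply (K) and expand the first factors in our basis, absorbing exact terms into $\dd\xi$:
\begin{equation}\label{expand}
\mu[z-x]=\sum_i\alpha_i[x]\wedge\beta_i[z]+\dd\xi .
\end{equation}
Here $\beta_i$ has degree $d-q_i$. Put $C_{ji}=\int_U\alpha_j[p(z)]\wedge\beta_i[z]$, which is $0$ unless $q_i=q_j$. We integrate \eqref{expand} in two ways.

\textbf{a)} Substitute $x=p(z)$ and integrate over $U$. The pullback of $\xi$ has compact support in $U$, so the last term contributes nothing. We get
\begin{equation}\label{trace}
\int_U\mu[z-p(z)]=\sum_iC_{ii}.
\end{equation}

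\textbf{b)} Multiply on the left by the closed form $\alpha_j[p(z)]$ and integrate over $z$ only. Up to an exact form on $M$, the right side becomes $\sum_i(-1)^{q_iq_j}C_{ji}\,\alpha_i$. With $z=x+v$, the left side becomes
\[
\int_B\alpha_j[p(x+v)]\wedge\mu[v].
\]
The maps $(x,v)\mapsto p(x+tv)$, $0\le t\le1$, form a homotopy on $M\times B$ starting at $(x,v)\mapsto x$. By (H), $\alpha_j[p(x+v)]=\alpha_j[x]+\dd\gamma$ for some form $\gamma$. Since $\int\mu=1$, the left side is $\alpha_j+\dd\int_B\gamma\wedge\mu[v]$.

Comparing the coefficients of the class of $\alpha_j$ gives $C_{jj}=(-1)^{q_j^2}=(-1)^{q_j}$. So the sum in \eqref{trace} is $\chi(M)$. \qed

\subsection{Proof of Theorems \ref{thm3} and \ref{thmmain}}\label{pfmain}

Let $M$ be a hypersurface, so $d=2n+1$. In Lemma \ref{key} take a radial form $\mu=\rho(|v|)\,\dd v_1\wedge\dots\wedge\dd v_d$. In polar coordinates, $\int\mu=1$ reads
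\begin{equation}\label{radial}
\int_0^\infty\rho(r)\,r^{d-1}\,\dd r=\frac1{s_{d-1}} .
\end{equation}
Choose the unit normal $N$ so that a positive tangent frame followed by $N$ is positive in $\R^d$. By (T), $z=x+tN(x)$ parameterizes $U$ by $M\times(-\epsilon,\epsilon)$. This parameterization preserves orientation, because it does so at $t=0$.

Now $z-p(z)=tN(x)$. The differential of $(x,t)\mapsto tN(x)$ acts as $t\,\dd N$ on the tangent space and sends $\partial_t$ to $N$, so its Jacobian is $t^{2n}K$. By Lemma \ref{key}, equation \eqref{radial} and Lemma \ref{gauss},
\[
\chi(M)=\int_{-\epsilon}^{\epsilon}\rho(|t|)\,t^{2n}\,\dd t\int_MK\,\dd A=\frac2{s_{2n}}\int_MK\,\dd A=\int_Me(M).
\]
Since $s_2=4\pi$, the case $n=1$ is Theorem \ref{thm3}. \qed

\subsection{Degenerate decision boundaries}\label{degenerate}

The smooth hypersurfaces of \cite{LS} are now settled. We add two further cases, so that Theorem \ref{thmmain} does not depend on a narrow reading of its hypotheses.

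\textbf{a) Higher codimension.} If $\nabla f$ vanishes on $M$, the codimension $m=d-2n$ may exceed one. Choose a local orthonormal normal frame $N_1,\dots,N_m$, oriented as above, and put $z=x+\sum_st_sN_s(x)$. The differential of $z-p(z)=\sum_st_sN_s(x)$ is block triangular, and its normal block is the identity. Use the graph coordinates of subsection \ref{pfcurv} at $x$, with normal axes $N_s(x)$. Differentiating $N_s\cdot\mathbf r_a=0$ shows that the tangential block is $-(t\cdot h_{ai})_{a,i}$. Lemma \ref{key} gives
\[
\chi(M)=\int_M\Big(\int_{\R^m}\rho(|t|)\det(t\cdot h_{ai})\,\dd t\Big)\dd A ,
\]
where the inner integral does not depend on the frame.

The determinant is homogeneous of degree $2n$ in $t$. By polar coordinates, the inner integral depends on $\rho$ only through \eqref{radial}. We may therefore evaluate it with $\rho(r)=(2\pi)^{-d/2}e^{-r^2/2}$. The form integrated over $M$ is then
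\[
(2\pi)^{-n}\,\mathbb E(\theta_1\wedge\dots\wedge\theta_{2n}),\qquad\theta_a=\sum_i(T\cdot h_{ai})\,\dd u_i,
\]
where $T$ is a standard Gaussian vector in $\R^m$. By \eqref{omega}, $\mathbb E(\theta_a\wedge\theta_b)=\Omega^{ab}$. For centered jointly Gaussian variables, Isserlis' formula \cite{Iss} states that
\[
\mathbb E(X_1\cdots X_{2n})=\frac1{2^nn!}\sum_\tau\prod_{j=1}^n\mathbb E(X_{\tau_{2j-1}}X_{\tau_{2j}}).
\]
Expand $\theta_1\wedge\dots\wedge\theta_{2n}$ and apply this to each term, with $X_a=T\cdot h_{ai_a}$. Reordering the differentials by $\tau$ produces $\sgn(\tau)$. The resulting form is \eqref{euler}, so $\chi(M)=\int_Me(M)$.

\textbf{b) Finite smoothness.} Suppose $f$ is only $C^2$ and $\nabla f\ne0$ on the compact set $M$. The flow of a smooth vector field transverse to $M$ identifies a neighborhood of $M$ with $M\times(-\delta,\delta)$. Mollify $f$ to get smooth functions converging to $f$ in $C^2$ near $M$. By the implicit function theorem, their zero sets in a thin such neighborhood are eventually smooth hypersurfaces, and are graphs over $M$ of functions tending to $0$ in $C^2$. They are homeomorphic to $M$, and their curvature integrals converge to that of $M$. Hence $\chi(M)=\frac2{s_{2n}}\int_MK\,\dd A$ still holds. If $f$ is $C^3$, so that \eqref{euler} is defined, Lemma \ref{gauss} applies unchanged and gives \eqref{main}. \qed

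\section{Conclusion and future work}

The Euler characteristic formula of \cite{LS} follows from computing the integral of $\mu[z-p(z)]$ twice. A K\"unneth expansion gives the alternating sum of Betti numbers, and normal coordinates give the total curvature. The flatness conditions of \cite{LS} follow from tracing a change of the output back to the first layer.

Lemma \ref{gauss} and \eqref{K} reduce the integrand to a ratio of determinants, and Lemma \ref{key} moves the integral to an open subset of input space. Whether the latter integral can be sampled with small variance for trained networks remains to be studied.

\end{document}
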